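# How Private Can an Election Be? Optimal Privacy Exponents of Anonymous Mechanisms under I.I.D. Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The winner of an election can be announced without noise and still conceal each vote, because the observer is uncertain about the other votes. Liu, Lu, Xia and Zikas measured this effect for common voting rules using Distributional Differential Privacy (DDP). We ask how much privacy the *best* rule can offer, and how much more can be bought with noise.

We answer both questions for anonymous mechanisms, when the votes are i.i.d. from an arbitrary distribution and the observer has no auxiliary information. Fix $m$ candidates and $\epsilon>0$, and let the number $n$ of voters grow. Among Pareto efficient mechanisms that toss at most $\rho n/\ln 2$ coins, the smallest $\delta$ for which $(\epsilon,\delta)$-DDP holds under all such distributions is $e^{-n(E+o(1))}$, where
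$$E=\frac{\epsilon}{m}+\ln\Big(1-(1-e^{-\epsilon})\max\Big\{\frac1m-\frac\rho\epsilon,\,0\Big\}\Big).$$
Plurality attains at least half of the noiseless ($\rho=0$) optimum, for every $m$ and $\epsilon$.

The formula follows from an exact characterization of the achievable exponents for general release problems with a finite universe and range. We also apply the characterization to all nontrivial axioms that depend only on which votes occur. With unlimited noise, the best exponent is $\epsilon$ times a Tukey-type depth. Without noise, it lies between two powers of a Tverberg-type depth.

## 1 Introduction

Suppose that a society wants its voting rule to reveal as little as possible about any single vote. Which rule should it adopt? A constant rule reveals nothing, so the question needs a minimal standard of quality. A natural one is Pareto efficiency: a candidate must not win if every voter prefers the same rival.

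Differential privacy (DP) [8] offers no deterministic answer, since it requires a randomized outcome. Liu, Lu, Xia and Zikas [13] therefore studied voting under Distributional Differential Privacy (DDP) [1], where the observer's uncertainty about the other votes takes the place of noise. They introduced *exact* privacy parameters as a way of comparing rules. At $\epsilon=0$, under uniformly distributed votes, they proved $\delta=\Theta(1/\sqrt n)$ for a large family of rules, and they ranked five rules numerically.

Three issues remain. First, ranking a list of rules does not tell us how far they are from the best possible rule. Second, one usually wants $\delta$ to be negligible. Their Theorem 3 gives this for $\epsilon>0$, but with an exponent proportional to the probability of the rarest vote. That guarantee disappears when some votes are very unusual, and a designer has to choose the rule without knowing the distribution. Third, to decide whether noise is worth having, we must compare the best noiseless rule with the best noisy one.

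### 1.1 Contributions

We require DDP under *every* i.i.d. distribution of votes, with no auxiliary information. Our mechanisms are anonymous, meaning that they see only the histogram of the votes. The set of possible votes and $\epsilon>0$ are fixed while $n\to\infty$. A mechanism has *exponent* $E$ if its exact $\delta$ is $e^{-n(E+o(1))}$. It has *noise rate* $\rho$ if it tosses at most $\rho n/\ln 2$ coins, so $\rho=0$ means deterministic.

**Theorem 1 (Informal, see Theorems 5 and 6).** *The best exponent of a Pareto efficient mechanism with $m$ candidates and noise rate $\rho$ is*
$$\frac{\epsilon}{m}+\ln\Big(1-(1-e^{-\epsilon})\Big(\frac1m-\frac\rho\epsilon\Big)_+\Big).$$
*Plurality attains at least half of the optimum for $\rho=0$, and all of it when $m=2$.*

For small $\epsilon$, the noiseless optimum is about $\epsilon^2(m-1)/(2m^2)$, whereas noise gives $\epsilon/m$. As $\epsilon\to\infty$, the ratio of the two tends to one. The bound for $\rho=0$ applies to every Pareto efficient function of the histogram, and in particular to every Pareto efficient generalized scoring rule.

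Theorem 1 is an application of a result that is not specific to voting.

**Theorem 2 (Informal, see Theorem 4).** *For a release problem with finite universe and range, a pair $(\epsilon,E)$ is asymptotically achievable at noise rate $\rho$ if and only if there is a suitable family of cost functions on the simplex, one for each output. Privacy enters through a single inequality that does not involve $n$.*

The main difficulty is to construct deterministic mechanisms. A vote that almost nobody else casts is not hidden by sampling fluctuations, and even a rounding step can expose it. We handle such votes by *peeling*: a small fraction of the votes is deleted in round-robin order. After peeling, a rare vote has exactly the same effect as some common vote.

Finally, we consider *support axioms*. These are requirements that, like Pareto efficiency, depend only on which votes occur and become easier to meet when more kinds of votes occur.

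**Theorem 3 (Informal, see Theorem 7).** *Consider a satisfiable support axiom that no constant mechanism satisfies. With unlimited noise, the best exponent is $\epsilon\mathsf D$, where $\mathsf D$ is its Tukey depth. Without noise, the best exponent lies between $\ln\cosh(\epsilon\mathsf T/4)$ and $\epsilon^2\sqrt{\mathsf T}/2$, where $\mathsf T$ is its Tverberg depth.*

For example, take $L$ simultaneous referenda in which unanimous opinions must be respected. With noise, the best exponent is $\epsilon/2$ for every $L$. Without noise, it tends to zero, at a rate between $(\log L)^{-2}$ and $(\log L)^{-1/2}$.

All our results are asymptotic, and we do not bound the $o(1)$ terms. The optimal mechanisms are not designed to be monotone or neutral. They serve as the benchmark for natural rules such as plurality.

### 1.2 Organization

Section 2 gives the definitions. Section 3 states the characterization and proves necessity. Section 4 introduces peeling and proves sufficiency. Sections 5 and 6 treat Pareto efficiency and general support axioms. Appendix A reviews related literature, and Appendices B and C contain the remaining proofs.

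## 2 Preliminaries and Notation

The universe $\mathcal U$ of possible votes has $b\ge2$ elements and a fixed linear order. The range $\mathcal R$ has $k$ elements. Let $\mathcal P$ be the set of distributions on $\mathcal U$, and $\mathcal P(Z)$ the set of those supported in $Z$. We write $\mathbf e_x$ for a unit vector, $w(B)=\sum_{x\in B}w_x$, and $|w|=w(\mathcal U)$. Distances are in the $\ell_1$ norm.

A mechanism $M_n$ receives a histogram $t\in\mathbb N^{\mathcal U}$ with $|t|=n$, and announces $a\in\mathcal R$ with probability $M_n(a\mid t)$.

**Definition 1 (Exact privacy under all i.i.d. distributions).** Let $H$ be the histogram of $n-1$ independent votes drawn from $\pi$. Then
$$\delta(M_n,\epsilon)=\max_{\pi\in\mathcal P,\ x,x'\in\mathcal U,\ S\subseteq\mathcal R}\Big[\Pr(M_n(H+\mathbf e_x)\in S)-e^\epsilon\Pr(M_n(H+\mathbf e_{x'})\in S)\Big].$$

This is the least $\delta$ in [13, Definition 3] for the class of all i.i.d. distributions. That definition takes $x,x'$ in the support of $\pi$, which gives the same value by continuity in $\pi$.

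**Definition 2 (Noise rate).** $M_n$ has noise rate $\rho\in[0,\infty)$ if it tosses at most $\rho n/\ln2$ fair coins on every input. Noise rate $\infty$ means no restriction.

At noise rate $\rho$, every nonzero output probability is at least $e^{-\rho n}$.

**Definition 3 (Specification).** A specification assigns to each output $a$ a closed set $K_a\subseteq\mathcal P$ and a family $\mathcal W_a$ of nonempty subsets of $\mathcal U$ that is closed under supersets. The members of $\mathcal W_a$ are called *witnesses*. A distribution $q$ is *acceptable for $a$* if $q\in K_a$ and $\operatorname{Supp}q\in\mathcal W_a$.

A sequence $(M_n)$ *meets* the specification if, for some $\gamma_n\to0$ and all large $n$,
$$M_n(a\mid t)>0\quad\Longrightarrow\quad \operatorname{Supp}t\in\mathcal W_a\ \text{ and }\ \operatorname{dist}(t/n,K_a)\le\gamma_n .$$
A *support axiom* is a specification in which every $K_a$ equals $\mathcal P$.

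The sets $K_a$ express accuracy requirements, such as answering a list of counting queries within a given error. The witnesses express requirements that must hold exactly.

**Definition 4 (Achievability).** A pair $(\epsilon,E)\in(0,\infty)^2$ is *achievable at noise rate $\rho$* if some sequence of mechanisms of noise rate $\rho$ meets the specification and satisfies $\delta(M_n,\epsilon_n)\le e^{-nE_n}$, with $\epsilon_n\to\epsilon$ and $E_n\to E$.

**Divergences.** For $q\in\mathcal P$ and $w\in\mathbb R_{\ge0}^{\mathcal U}$, let $\mathrm{KL}(q\|w)=\sum_xq_x\ln(q_x/w_x)$. This function is jointly lower semicontinuous, and it is at least $-\ln|w|$. The method of types [6, Chapter 11] gives
$$(n+1)^{-b}e^{-n\mathrm{KL}(t/n\|w)}\le\binom nt\prod_xw_x^{t_x}\le e^{-n\mathrm{KL}(t/n\|w)}.\tag{1}$$

Let $d(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta\ge0$. This function is jointly convex and homogeneous, hence subadditive. Also let
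$$\Lambda_p(\theta)=\theta\cdot p+\ln\sum_xp_xe^{-\theta_x}.$$
This is nonnegative and concave in $p$. If $q,\pi\in\mathcal P$ have the same support, and $\theta=\ln(q/\pi)+\text{constant}$ on that support, then
$$\mathrm{KL}(q\|\pi)=\Lambda_q(\theta).\tag{2}$$

When $\theta=\epsilon\mathbf 1_B$ and $p(B)=\tau$, the value $\Lambda_p(\theta)$ is
$$\Lambda(\tau,\epsilon)=\epsilon\tau+\ln\big(1-(1-e^{-\epsilon})\tau\big).$$
It is nondecreasing in $\epsilon\ge0$. It is also nondecreasing in $\tau\in[0,\frac12]$, where its derivative is at least $\epsilon-2\tanh(\epsilon/2)\ge0$. Finally,
$$\Lambda(\tau,\epsilon)\le\tau\varphi(\epsilon),\qquad\text{where }\varphi(\epsilon)=\epsilon-1+e^{-\epsilon}\le\epsilon^2/2 .$$

## 3 A Characterization of Achievable Privacy

A *cost* is a lower semicontinuous function $g:\mathcal P\to[0,\infty]$. It describes an output that is announced with probability about $e^{-ng(q)}$ on some histograms close to $nq$. Define
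$$\Psi_g(w)=\max_{q\in\mathcal P}e^{-g(q)-\mathrm{KL}(q\|w)},\qquad \Psi^E_g(w)=\max\{\Psi_g(w),\,e^{-E}|w|\}.$$
Both functions are nondecreasing and homogeneous of degree one, so they are continuous on the open orthant. Compactness and lower semicontinuity give
$$\Psi_g(w)=\lim_{s\downarrow0}\Psi_g(w+s\mathbf 1)\qquad\text{for all }w\ge0.\tag{3}$$

**Definition 5 (Private cost).** A cost $g$ is *$(\epsilon,E)$-private* if
$$\Psi^E_g(w+s\mathbf e_x)\le\Psi^E_g(w+se^\epsilon\mathbf e_y)\qquad\text{for all }w\ge0,\ s\ge0,\ x,y\in\mathcal U.\tag{4}$$

By (3), it is enough to check (4) for $w>0$.

**Theorem 4 (Achievable privacy).** *For any specification and any $\rho\in[0,\infty]$, the pair $(\epsilon,E)$ is achievable at noise rate $\rho$ if and only if there are $(\epsilon,E)$-private costs $(g_a)_{a\in\mathcal R}$ such that:*

- **(C1)** *all finite values of the costs are at most $\rho$, and $\min_ag_a(q)=0$ for every $q$;*
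- **(C2)** *if $g_a(q)<E$, then $q$ is acceptable for $a$;*
- **(C3)** *if $\rho=0$, then exactly one cost is finite at each vertex $\mathbf e_x$.*

*Necessity holds even if the mechanisms are given only for infinitely many $n$.*

*Proof of necessity.* Pass to a subsequence along which, for every $a$, the finite sets
$$\{(t/n,\ M_n(a\mid t)^{1/n}):|t|=n\}\subseteq\mathcal P\times[0,1]$$
converge in the Hausdorff metric to a compact set $L_a$. Define a cost by $e^{-g_a(q)}=\max\{v:(q,v)\in L_a\}$. Nonzero probabilities are at least $e^{-\rho n}$, and on each histogram some output has probability at least $1/k$. This gives (C1).

Fix $a$ and consider the polynomials
$$F_n(w)=\sum_{|t|=n}\binom nt w^tM_n(a\mid t),\qquad G_n(w)=F_n(w)+\frac{e^{-nE_n}}{e^{\epsilon_n}-1}|w|^n .$$
By (1), $G_n^{1/n}\to\Psi^E_{g_a}$ on the open orthant. The convergence is locally uniform, since these functions are nondecreasing and homogeneous.

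With $\pi=w/|w|$, we have $\partial_xF_n(w)=n|w|^{n-1}\Pr(M_n(H+\mathbf e_x)=a)$. Privacy of $M_n$ therefore gives $\partial_xG_n\le e^{\epsilon_n}\partial_yG_n$ for all $x,y$. Integrating along a segment,
$$G_n(w+s\mathbf e_x)\le G_n(w+se^{\epsilon_n}p)\qquad\text{for every }p\in\mathcal P.\tag{5}$$
Take $p=\mathbf e_y$, extract $n$-th roots and pass to the limit. This proves (4).

Now suppose $g_a(q)<E$. Then $q$ is a limit of normalized histograms on which $a$ can be announced, so $q\in K_a$. Applying (5) once for each coordinate, with $p=q$, gives
$$G_n(q+s\mathbf 1)\le(1+sbe^{\epsilon_n})^nG_n(q).$$
Let $n\to\infty$ and then $s\downarrow0$. We obtain $\liminf G_n(q)^{1/n}\ge e^{-g_a(q)}>e^{-E}$, so $F_n(q)>0$ for all large $n$ in the subsequence. Hence $a$ can be announced on a histogram supported in $\operatorname{Supp}q$, which proves (C2).

If $\rho=0$ and $q=\mathbf e_x$, that histogram is $n\mathbf e_x$. A deterministic mechanism has only one output on it, which proves (C3). ∎

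Sufficiency is proved in Section 4. We first give two tests for privacy of a cost.

**Lemma 1 (Sufficient test).** *Suppose that, for every $\pi$ of full support with $\min_q[g(q)+\mathrm{KL}(q\|\pi)]<E$, some minimizer satisfies $q_x/\pi_x\le e^\epsilon q_y/\pi_y$ for all $x,y$. Then $g$ is $(\epsilon,E)$-private.*

*Proof.* Consider the direction $e^\epsilon\mathbf e_y-\mathbf e_x$ at a point $w>0$.

If $\Psi^E_g(w)=e^{-E}|w|$, then $e^{-E}|\cdot|$ is a lower bound for $\Psi_g^E$ that is tight at $w$ and increases in this direction. Otherwise, take the minimizer $q$ for $\pi=w/|w|$. The lower bound $e^{-g(q)-\mathrm{KL}(q\|\cdot)}$ is tight at $w$, and its logarithmic derivative in this direction is $e^\epsilon q_y/w_y-q_x/w_x\ge0$.

So the continuous function $\Psi_g^E$ has nonnegative right Dini derivatives along every such segment. This gives (4). ∎

**Lemma 2 (Necessary test).** *Let $g$ be $(\epsilon,E)$-private. Let $Z\subseteq\mathcal U$, $\theta\in\mathbb R^Z$, $\sigma>0$ and $p\in\mathcal P(Z)$ satisfy*
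$$g(p')+\theta\cdot p'+\sum_{z\in Z}d(p'_z+\sigma,\,p_z+\sigma)\ge g(p)+\theta\cdot p\qquad\text{for all }p'\in\mathcal P(Z).\tag{6}$$
*If $g(p)+\Lambda_p(\theta)<E$, then $\theta_y\le\theta_x+\epsilon$ for all $y\in\operatorname{Supp}p$ and $x\in Z$.*

Condition (6) holds in particular when $p$ minimizes $g(p)+\theta\cdot p$ on $\mathcal P(Z)$.

*Proof.* Let $v=g(p)+\theta\cdot p$. Let $w_z=p_ze^{-\theta_z}$ on $Z$, and $w_z=0$ elsewhere. The hypothesis on $E$ says that $e^{-v}>e^{-E}|w|$. Using $p$ in the definition of $\Psi_g$,
$$\ln\Psi_g(w+s\mathbf e_y)\ge-v+p_y\ln(1+s/w_y)=-v+se^{\theta_y}-O(s^2).$$

Put $w'=w+se^\epsilon\mathbf e_x$, $s'=se^{\epsilon+\theta_x}$ and $\tilde p=p+s'\mathbf e_x$. Only points $p'\in\mathcal P(Z)$ contribute to $\Psi_g(w')$. For these points and $s'<\sigma$, subadditivity of $d$ gives
$$\mathrm{KL}(p'\|w')=\theta\cdot p'+\sum_zd(p'_z,\tilde p_z)-s'\ \ge\ \theta\cdot p'+\sum_zd(p'_z+\sigma,p_z+\sigma)-d(\sigma,\sigma-s')-s'.$$
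By (6), it follows that $\ln\Psi_g(w')\le-v+s'+O(s^2)$.

For small $s$ we have $\Psi_g(w+s\mathbf e_y)\ge e^{-v}>e^{-E}|w'|$. So (4) gives $\Psi_g(w+s\mathbf e_y)\le\Psi_g(w')$. Comparing first-order terms yields $e^{\theta_y}\le e^{\epsilon+\theta_x}$. ∎

Taking $\theta=\epsilon'\mathbf 1_B$ gives the form that we use most often.

**Corollary 1.** *Let $g$ be $(\epsilon,E)$-private, $B\subsetneq Z$ and $\epsilon'>\epsilon$. If $p$ minimizes $g(p)+\epsilon'p(B)$ on $\mathcal P(Z)$ and $p(B)>0$, then $E\le g(p)+\Lambda(p(B),\epsilon')$.*

## 4 Achieving Optimal Privacy: The Peeling Technique

**Definition 6 (Peeling).** Label the votes in a histogram $t$ by the pairs $(j,x)$ with $1\le j\le t_x$. Order the labels first by $j$ and then by $x$. Then $\mathrm{Peel}_N(t)$ is the histogram that remains after deleting the first $N$ labels.

Two facts follow directly from the definition.

- **(P1)** The $N$-th label $(j,y)$ has $j\ge N/b$.
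- **(P2)** If $r=t-\mathrm{Peel}_N(t)$ and $y\in\operatorname{Supp}\mathrm{Peel}_N(t)$, then $r_y\ge\max_xr_x-1$.

In the next lemma, $Y$ is the set of common votes. It says that any change in one person's vote can be offset by changing one common vote into another.

**Lemma 3 (Exchange).** *Let $1\le N<n$ and $Y\subseteq\mathcal U$. Let $\mathcal H$ be the set of histograms $h$ of size $n-1$ with $h_y\ge1$ for $y\in Y$ and $h_z+1<N/b$ for $z\notin Y$. For all $x,x'\in\mathcal U$, there is an injective map $h\mapsto h'=h+\mathbf e_y-\mathbf e_{y'}$ on $\mathcal H$, with $y,y'\in Y$ depending on $h$, such that*
$$\mathrm{Peel}_N(h+\mathbf e_x)=\mathrm{Peel}_N(h'+\mathbf e_{x'}).$$

*Proof.* Suppose $f$ has size $n-1$ and $f_z+1<N/b$. By (P1), the new label in $f+\mathbf e_z$ precedes the $N$-th label of $f$. Therefore
$$\mathrm{Peel}_N(f+\mathbf e_z)=\mathrm{Peel}_{N-1}(f).\tag{7}$$

*Step 1: from $h$ to $t=h+\mathbf e_y$.* If $x\in Y$, take $y=x$. Otherwise, let $(j,y)$ be the $N$-th label of $h$. By (P1), $y\in Y$. The histograms $h$ and $t$ have the same first $N$ labels, so
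$$\mathrm{Peel}_N(t)=\mathrm{Peel}_{N-1}(h)=\mathrm{Peel}_N(h+\mathbf e_x).$$
Also, $y$ can be read from $t$, so $h\mapsto t$ is injective.

*Step 2: from $t$ to $h'=t-\mathbf e_{y'}$.* If $x'\in Y$, take $y'=x'$. Otherwise, let $u=\mathrm{Peel}_N(t)$. By (P1), its support lies in $Y$.

- If $\operatorname{Supp}u\ne Y$, let $y'$ be the first element of $Y\setminus\operatorname{Supp}u$. The label removed from $t$ is among its first $N$, so $\mathrm{Peel}_{N-1}(h')=u$.
- If $\operatorname{Supp}u=Y$, let $(j,y')$ be the $N$-th label of $t$. Then $y'\in Y$, so $y'$ also has a later label. Hence $h'$ and $t$ have the same first $N$ labels, and again $\mathrm{Peel}_{N-1}(h')=u$.

By (7), $\mathrm{Peel}_N(h'+\mathbf e_{x'})=u$. Finally, $h'$ determines $u$, hence which case occurred, and hence $y'$. So $t\mapsto h'$ is injective. ∎

Next we show that peeling an $\eta$ fraction of the votes preserves the likelihood ratios of a private cost. The limiting form of (P2) is the compact set
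$$\Omega=\{(p,r):p\in\mathcal P,\ r\ge0,\ |r|=\eta,\ r_y=\max_xr_x\text{ for all }y\in\operatorname{Supp}p\}.$$
For $(p,r)\in\Omega$, a cost $g$ and a distribution $\pi$, write
$$q=(1-\eta)p+r,\qquad J(p,r)=(1-\eta)g(p)+\mathrm{KL}(q\|\pi).$$

**Lemma 4 (Minimizers after peeling).** *Let $g$ be $(\epsilon,E)$-private, $0<\eta<1$ and $Y=\operatorname{Supp}\pi$. Suppose $(p,r)$ minimizes $J$ on $\Omega$, with $J(p,r)<(1-\eta)E$. Then $\operatorname{Supp}q=Y$, and $q_y/\pi_y\le e^\epsilon q_x/\pi_x$ for all $x,y\in Y$.*

*Proof.* Let $\lambda=\max_xr_x$, $Z=\{z:r_z=\lambda\}$ and $S=\operatorname{Supp}p$. Then $S\subseteq Z\subseteq\operatorname{Supp}q\subseteq Y$. Put $\theta=\ln(q/\pi)$ on $Y$.

For $x\in Y\setminus Z$, we can move a little mass of $r$ evenly from $Z$ to $x$ and stay in $\Omega$. Minimality forces $q_x>0$, and it forces $\theta_x$ to be at least the average of $\theta$ on $Z$. In particular, $\operatorname{Supp}q=Y$.

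For $x\in Y\setminus S$, we have $r_x=q_x>0$, and we can move a little mass of $r$ from $x$ evenly to $S$. Hence $\theta_x$ is at most the average of $\theta$ on $S$. Thus $\theta$ attains its minimum on $Z$ and its maximum on $S$.

For every $p'\in\mathcal P(Z)$ we have $(p',r)\in\Omega$. With $q'=(1-\eta)p'+r$ and $\sigma=\lambda/(1-\eta)$,
$$\mathrm{KL}(q'\|\pi)-\mathrm{KL}(q\|\pi)=(1-\eta)\Big[\theta\cdot(p'-p)+\sum_{z\in Z}d(p'_z+\sigma,p_z+\sigma)\Big].$$
So minimality gives (6).

By (2), concavity and nonnegativity, $\mathrm{KL}(q\|\pi)=\Lambda_q(\theta)\ge(1-\eta)\Lambda_p(\theta)$. Hence $g(p)+\Lambda_p(\theta)<E$, and Lemma 2 finishes the proof. ∎

*Proof of sufficiency in Theorem 4.* Fix $0<E_1<E$ and $0<\eta<1$. Replace every cost value above $E_1$ by $\infty$. The new costs are $(\epsilon,E_1)$-private, because the new $\Psi^{E_1}$ is the maximum of the old $\Psi^E$ and $e^{-E_1}|w|$. Every point of finite cost is now acceptable.

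**The mechanism.** Identify $\mathcal R$ with $\{0,\dots,k-1\}$. Let $N=\lfloor\eta n\rfloor$ and $n'=n-N$. On input $t$:

1. Compute $u=\mathrm{Peel}_N(t)$ and, for each $a$,
$$c_a(u)=\min\{g_a(p):p\in\mathcal P(\operatorname{Supp}u),\ \|p-u/n'\|\le n^{-1/2}\}.$$
2. Choose a *nominee*. If $\rho=0$, it is the value of the first nonzero entry of $u$, modulo $k$. If $\rho>0$, it is a random $\lceil\log_2k\rceil$-bit number, modulo $k$.
3. Announce the nominee $a$ with probability $2^{-\lfloor n'c_a(u)/\ln2\rfloor}$, which is $0$ when $c_a(u)=\infty$. Otherwise, announce the first output $a_0$ with $g_{a_0}(u/n')=0$.

For $\rho=0$, no coin is tossed. For $\rho>0$, at most $n'\rho/\ln2+\lceil\log_2k\rceil$ coins are tossed, which is within the budget for large $n$. The fallback output has $c_{a_0}(u)=0$, so for every $a$,
$$M_n(a\mid t)\le2e^{-n'c_a(u)}.\tag{8}$$
In particular, if $a$ is announced, then $\operatorname{Supp}t\in\mathcal W_a$ and $\operatorname{dist}(t/n,K_a)\le2\eta+n^{-1/2}$.

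**Privacy.** Fix $\epsilon<\epsilon''<\epsilon'$ and $E'<(1-\eta)E_1$. Write $P_x=\Pr(M_n(H+\mathbf e_x)=a)$. We claim that, for all large $n$ and all $\pi,a,x,x'$,
$$P_x\le e^{\epsilon'}P_{x'}+e^{-nE'}.\tag{9}$$
Suppose not. Then (9) fails along a subsequence with fixed $a,x,x'$ and with distributions $\pi_n\to\pi$. Let $Y=\operatorname{Supp}\pi$. Define $J$ using $g_a$ and $\pi$, and let $J^*=\min_\Omega J$.

*Step 1: an upper bound on each term.* The probability $P_x$ is a sum of polynomially many terms $\Pr(H=h)M_n(a\mid h+\mathbf e_x)$. Take any sequence of such terms, and put $t=h+\mathbf e_x$ and $u=\mathrm{Peel}_N(t)$. Along a subsequence, $(u/n',(t-u)/n)$ converges to a pair $(p,r)$. By (P2), this pair lies in $\Omega$, and $h/n\to q$. By (1), (8) and lower semicontinuity,
$$\liminf-\tfrac1n\ln\big[\Pr(H=h)M_n(a\mid h+\mathbf e_x)\big]\ge J(p,r).\tag{10}$$
Since $P_x>e^{-nE'}$, applying this to the largest terms shows that $J^*\le E'$. Hence Lemma 4 applies to every minimizer of $J$.

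*Step 2: typical histograms.* Let $Q$ be the compact set of points $q$ that arise from minimizers. Call $h$ *typical* if $\operatorname{dist}(h/n,Q)<\beta$. By Lemma 4, we can fix $\beta>0$ so small that, for large $n$, every typical $h$ lies in $\mathcal H$ and satisfies
$$\frac{(h_y+1)\,\pi_{n,y'}}{h_{y'}\,\pi_{n,y}}\le e^{\epsilon''}\qquad\text{for all }y,y'\in Y.$$
This inequality implies $\Pr(H=h)\le e^{\epsilon''}\Pr(H=h+\mathbf e_y-\mathbf e_{y'})$. The mechanism depends only on the peeled histogram. So Lemma 3 gives, for all $x_1\in\mathcal U$,
$$\sum_{h\text{ typical}}\Pr(H=h)M_n(a\mid h+\mathbf e_{x_1})\le e^{\epsilon''}P_{x'}.\tag{11}$$

On the compact part of $\Omega$ where $\operatorname{dist}(q,Q)\ge\beta$, the function $J$ is bounded away from $J^*$. By (10), the other histograms therefore contribute at most $e^{-n(J^*+c)}$ to $P_x$, for some $c>0$ and all large $n$.

*Step 3: a lower bound on $P_{x'}$.* Take a minimizer $(p,r)$, and let $Z$ be the set on which $r$ is largest. Choose a histogram $u$ of size $n'$ with $\operatorname{Supp}u=\operatorname{Supp}p$ and $\|u-n'p\|=O(1)$. If $\rho=0$ and $p$ is not a vertex, shift fewer than $k$ votes within this support to make $a$ the nominee.

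Define an integer vector $r'$ of total $N$ as follows. Outside $Z$, let $r'_z=\lfloor nr_z\rfloor$. On $Z$, let $r'$ count an initial segment of the labels $(j,z)$ with $z\in Z$. Then $r'/n\to r$. For large $n$, the labels counted by $r'$ are the first $N$ labels of $u+r'$, so $\mathrm{Peel}_N(u+r')=u$.

For large $n$ we also have $c_a(u)\le g_a(p)$, and therefore
$$M_n(a\mid u+r')\ge\frac{e^{-n'g_a(p)}}{2k}.$$
This holds also when $\rho=0$ and $p$ is a vertex, since (C3) then leaves $a$ as the only possible output.

Pick $x_1\in\operatorname{Supp}p$ and put $h=u+r'-\mathbf e_{x_1}$. This histogram is typical and supported in $Y$. By (1), $\Pr(H=h)=e^{-n(\mathrm{KL}(q\|\pi)+o(1))}$. Now (11) gives $P_{x'}\ge e^{-n(J^*+o(1))}$.

Steps 2 and 3 together give $P_x\le(e^{\epsilon''}+o(1))P_{x'}$, a contradiction. This proves (9).

Summing (9) over outputs gives $\delta(M_n,\epsilon')\le ke^{-nE'}$ for large $n$. Letting $\eta\to0$, $\epsilon'\to\epsilon$ and $E_1,E'\to E$ sufficiently slowly with $n$ produces the required sequence. ∎

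## 5 Optimal Voting Mechanisms: Pareto Efficiency

For a support axiom, let $\delta^*_{n,\rho}(\epsilon)$ be the infimum of $\delta(M_n,\epsilon)$ over the mechanisms of noise rate $\rho$ that satisfy it. Define
$$E^*_\rho(\epsilon)=\liminf_{n\to\infty}-\tfrac1n\ln\delta^*_{n,\rho}(\epsilon).$$
If $(\epsilon',E)$ is achievable for some $\epsilon'<\epsilon$, then $E^*_\rho(\epsilon)\ge E$. Conversely, if $E>0$ is below the corresponding $\limsup$, then the costs of Theorem 4 exist for $(\epsilon,E)$.

In this section, $\mathcal R=\mathcal C$ is a set of $m\ge2$ candidates and $\mathcal U=\mathcal L(\mathcal C)$ is the set of rankings. Pareto efficiency is the following support axiom: a nonempty set of rankings is a witness for $a$ unless some other candidate is above $a$ in all of them.

**Theorem 5 (Optimal privacy under Pareto efficiency).** *For every $m\ge2$, $\epsilon>0$ and $\rho\in[0,\infty]$,*
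$$\lim_{n\to\infty}-\tfrac1n\ln\delta^*_{n,\rho}(\epsilon)=\frac\epsilon m+\ln\big(1-(1-e^{-\epsilon})\tau_0\big),\qquad\text{where }\tau_0=\Big(\frac1m-\frac\rho\epsilon\Big)_+ .$$

*Proof.* Call the right-hand side $\mathcal E(\epsilon)$. It is positive and continuous in $\epsilon$, and it equals $\epsilon(1/m-\tau_0)+\Lambda(\tau_0,\epsilon)$.

*Upper bound.* Let $(g_a)$ be costs as in Theorem 4 for $(\epsilon,E)$. Let $Z$ consist of the $m$ cyclic shifts of a ranking. By (C1), some $g_a$ vanishes at the uniform distribution on $Z$. Let $x\in Z$ be the ranking with $a$ on top. In every other ranking of $Z$, the cyclic predecessor of $a$ is above $a$. By (C2), $g_a(p)\ge E$ whenever $p\in\mathcal P(Z)$ and $p_x=0$.

Fix $\epsilon'>\epsilon$. Let $p$ minimize $g_a(p)+\epsilon'p_x$ on $\mathcal P(Z)$, and put $\tau=p_x$. Then
$$g_a(p)+\epsilon'\tau\le\epsilon'/m,\qquad g_a(p)\le\rho,\qquad E\le g_a(p)+\Lambda(\tau,\epsilon').$$
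The last inequality is Corollary 1 when $\tau>0$, and follows from the previous paragraph when $\tau=0$.

Let $\tau_0'=(1/m-\rho/\epsilon')_+$. If $\tau\ge\tau'_0$, the first and third inequalities give $E\le\mathcal E(\epsilon')$. If $\tau<\tau'_0$, the second and third give $E\le\rho+\Lambda(\tau'_0,\epsilon')=\mathcal E(\epsilon')$. Now let $\epsilon'\downarrow\epsilon$.

*Lower bound.* Let $B_a$ be the set of rankings with $a$ on top. Define
$$g_a(q)=\begin{cases}\epsilon\,(1/m-q(B_a))_+&\text{if }q(B_a)\ge\tau_0,\\ \infty&\text{otherwise.}\end{cases}$$
Conditions (C1) and (C3) are immediate. Since $\mathcal E(\epsilon)\le\epsilon/m$, a cost below $\mathcal E(\epsilon)$ forces $q(B_a)>0$. This gives (C2).

To apply Lemma 1, let $\pi$ have full support. If $\pi(B_a)\ge1/m$, the minimizer is $\pi$ itself. Otherwise, the minimizer has the form $q\propto\pi e^{\lambda\mathbf 1_{B_a}}$ with $\lambda\ge0$, and $\tau=q(B_a)$ lies in $[\max\{\pi(B_a),\tau_0\},1/m]$. Along this family, the derivative of $\mathrm{KL}(q\|\pi)$ with respect to $\tau$ is $\lambda$.

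Suppose $\lambda>\epsilon$. Then decreasing $\tau$ would lower the objective if it were allowed, so $\tau=\tau_0$. By (2), the minimum is then $\epsilon(1/m-\tau_0)+\Lambda(\tau_0,\lambda)\ge\mathcal E(\epsilon)$.

Hence $\lambda\le\epsilon$ whenever the minimum is below $\mathcal E(\epsilon)$. By Lemma 1 and Theorem 4, $(\epsilon,\mathcal E(\epsilon))$ is achievable for every $\epsilon$. Continuity of $\mathcal E$ completes the proof. ∎

For $\rho=0$, the construction peels a small fraction of the votes. It then uses modular counting to choose among the candidates with at least about $1/m$ of the remaining first places.

The formula is continuous at $\rho=0$. So $o(n)$ coin tosses, as used for random tie-breaking, cannot improve the noiseless exponent.

We can now compare plurality with the optimum. The proof is in Appendix B.

**Theorem 6 (Plurality is within a factor of two).** *Let $M_n$ be plurality with a fixed tie-breaking order. For every $m\ge2$ and $\epsilon>0$,*
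$$\frac2m\ln\cosh\frac\epsilon2-o(1)\ \le\ -\tfrac1n\ln\delta(M_n,\epsilon)\ \le\ \ln\Big(1+\frac2m\Big(\cosh\frac\epsilon2-1\Big)\Big)+o(1).$$
*Moreover, $\frac2m\ln\cosh\frac\epsilon2$ is at least $\frac12E_0^*(\epsilon)$, and it equals $E_0^*(\epsilon)$ when $m=2$.*

As $\epsilon\to0$, both bounds are asymptotic to $\epsilon^2/(4m)$. This is a fraction $m/(2m-2)$ of the optimum, so the factor two cannot be improved uniformly in $m$. As $\epsilon\to\infty$, the fraction tends to one.

## 6 Optimal Voting Mechanisms: General Support Axioms

Call a support axiom *nontrivial* if every singleton is a witness for some output, but no output has all singletons as witnesses. This means that the axiom can be satisfied, but not by a constant mechanism. A set $B$ *blocks* $a$ if $\mathcal U\setminus B\notin\mathcal W_a$. Equivalently, $B$ meets every witness for $a$.

**Definition 7 (Tukey and Tverberg depth).** Let
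$$\mathsf D_a(q)=\min\{q(B):B\text{ blocks }a\},$$
$$\mathsf T_a(q)=\max\Big\{\sum_{W\in\mathcal W_a}z_W:\ z\ge0,\ \sum_{W\ni x}z_W\le q_x\text{ for all }x\Big\}.$$
The depths of the axiom are $\mathsf D=\min_q\max_a\mathsf D_a(q)$ and $\mathsf T=\min_q\max_a\mathsf T_a(q)$.

Thus $\mathsf D_a$ is the fraction of voters who must leave before $a$ becomes unacceptable. The quantity $\mathsf T_a$ is the number of disjoint groups, per voter, each of which justifies $a$ on its own. For a nontrivial axiom, $1/b\le\mathsf T\le\mathsf D\le1-1/b$.

**Theorem 7 (Optimal privacy under a support axiom).** *For every nontrivial support axiom and every $\epsilon>0$,*
$$E^*_\infty(\epsilon)=\epsilon\mathsf D\qquad\text{and}\qquad\ln\cosh\frac{\epsilon\mathsf T}4\ \le\ E_0^*(\epsilon)\ \le\ \varphi(\epsilon)\sqrt{\mathsf T}.$$

The proof is in Appendix C. We do not know whether either of the two powers of $\mathsf T$ is best possible.

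*Example 1 (Spatial voting).* Let the votes be points of a finite set $\mathcal U\subset\mathbb R^D$, and require the output to lie in their convex hull. Let $\mathcal R$ contain one point from each nonempty intersection of convex hulls of subsets of $\mathcal U$.

Tverberg's theorem [16] says that any $(r-1)(D+1)+1$ points in $\mathbb R^D$ can be split into $r$ groups whose convex hulls intersect. Hence $\mathsf T\ge1/(D+1)$. So deterministic mechanisms achieve exponent at least $\ln\cosh(\epsilon/(4D+4))$, however large $\mathcal U$ is.

The next corollary shows that the gap between noisy and noiseless privacy can be arbitrarily large at a fixed $\epsilon$. Let $\mathcal U=\mathcal R=\{0,1\}^L$. *Issue-wise unanimity* requires that, on every issue, at least one voter agrees with the output.

**Corollary 2 (Simultaneous referenda).** *For issue-wise unanimity with $L\ge2$ issues, $E^*_\infty(\epsilon)=\epsilon/2$, whereas*
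$$\ln\cosh\frac{\epsilon}{8(\lceil\log_2L\rceil+1)}\ \le\ E_0^*(\epsilon)\ \le\ \frac{\varphi(\epsilon)}{\sqrt{\lfloor\log_2L\rfloor}} .$$

## A Related Literature

**Noiseless privacy.** Duan [7], Bhaskar et al. [3] and Bassily et al. [1] showed that randomness in the data can protect particular exact statistics. Their examples include sums and histograms with small counts suppressed. The closest work to ours is that of Liu et al. [13], from which we take the privacy definition and the goal of comparing voting rules by exact parameters. These works analyze given mechanisms. We are not aware of an earlier determination of the optimal exponent over all anonymous noiseless mechanisms.

**Differential privacy and voting axioms.** Li et al. [11] showed that pure DP is incompatible with Pareto efficiency. In [12], they relaxed the axiom to a ratio between winning probabilities. They obtained a lower bound of $e^{n\epsilon/(2m-2)}$ on the best ratio, and an upper bound of $e^{n\epsilon/(m-1)}$ for neutral rules. So the scale $n\epsilon/m$ already appears there, for noisy mechanisms and a different objective. Hillebrand et al. [10] bound the margin of victory that a DP mechanism needs to reproduce the winner of a given rule. Carroll [5] used the worst case over i.i.d. beliefs to compare the manipulability of voting rules.

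**Randomness as a resource.** Canonne, Su and Vadhan [4] and Ghentiyala [9] study how many random bits DP needs for counting queries. In their setting the database is worst-case, so all the protection comes from the mechanism's coins. Theorem 5 describes how those coins combine with the randomness of the votes.

**Techniques.** Depth scores are a standard tool in DP; see, for example, [2]. Our identity $E^*_\infty=\epsilon\mathsf D$ is the DDP counterpart of familiar arguments based on the exponential mechanism [14] and group privacy. We include it as the benchmark for the noiseless bounds. Peeling resembles the decrement step of the Misra–Gries algorithm [15]. The cyclic profile in Theorem 5 is the classical Condorcet cycle.

## B Optimal Voting Mechanisms: Pareto Efficiency (Cont'd)

*Proof of Theorem 6.* Only first choices matter, so we take $\mathcal U=\mathcal C$. Let $K_a=\{q:q_a\ge q_c\text{ for all }c\}$.

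*Lower bound.* Fix $0<\epsilon_1<\epsilon_2<\epsilon$ and $E'<\frac2m\ln\cosh(\epsilon_1/2)$. As in Section 4, suppose that $P_x>e^\epsilon P_{x'}+e^{-nE'}$ along a subsequence with fixed $a,x,x'$ and with $\pi_n\to\pi$. Let $Y=\operatorname{Supp}\pi$.

By (1), $J^*=\min_{q\in K_a}\mathrm{KL}(q\|\pi)$ is at most $E'$. In particular, $a\in Y$, and the minimizer $q$ is unique by strict convexity. Let $\theta=\ln(q/\pi)$ on $Y$, and let $Z=\{c:q_c=q_a\}$.

For $c\in Y\setminus Z$, moving a little mass evenly from $Z$ to $c$ stays in $K_a$. This shows that $\operatorname{Supp}q=Y$, and that $\theta$ attains its minimum at some $c\in Z$. Moving mass to $a$ also stays in $K_a$, so $\theta$ attains its maximum at $a$. If $c\ne a$, then
$$J^*\ge d(q_a,\pi_a)+d(q_c,\pi_c)=q_a\big(\theta_a+\theta_c-2+e^{-\theta_a}+e^{-\theta_c}\big)\ge\frac2m\ln\cosh\frac{\theta_a-\theta_c}2 .$$
The last step minimizes over $\theta_a+\theta_c$ with the difference fixed, and uses $q_a\ge1/m$. Therefore $\max\theta-\min\theta<\epsilon_1$.

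Choose $y,y'\in Y$ as follows:

- Let $y=x$ if $x\in Y$, and $y=a$ otherwise.
- Let $y'=x'$ if $x'\in Y$. Otherwise, let $y'$ be any element of $Y\setminus\{a\}$, or $a$ if $Y=\{a\}$.

Call $h$ typical if $h/n$ lies in a sufficiently small fixed neighborhood of $q$. Put $h'=h+\mathbf e_y-\mathbf e_{y'}$. For typical $h$ and large $n$, we have $\Pr(H=h)\le e^{\epsilon_2}\Pr(H=h')$. Also, if $a$ wins on $h+\mathbf e_x$, then it wins on $h+\mathbf e_y$. It then wins on $h'+\mathbf e_{x'}$, because candidates outside $Y$ have too few votes to win.

The map $h\mapsto h'$ is injective, so typical histograms contribute at most $e^{\epsilon_2}P_{x'}$ to $P_x$. By (1), the others contribute at most $e^{-n(J^*+c_0)}$ for some $c_0>0$.

Finally, $q$ is a limit of normalized histograms supported in $Y$ on which $a$ leads by at least two votes. Hence $P_{x'}\ge e^{-n(J^*+o(1))}$. We conclude that $P_x\le(e^{\epsilon_2}+o(1))P_{x'}$, a contradiction. So $\delta(M_n,\epsilon)\le me^{-nE'}$ for large $n$. Now let $\epsilon_1\uparrow\epsilon$ and $E'\uparrow\frac2m\ln\cosh(\epsilon/2)$.

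*Upper bound.* Plurality meets the specification given by the sets $K_a$, with every nonempty set as a witness. Suppose $\delta(M_n,\epsilon)\le e^{-nE}$ for infinitely many $n$, and take the costs from Theorem 4 with $\rho=0$. Some $g_a$ vanishes at the uniform distribution $p$, and this cost is infinite outside $K_a$.

Fix $c\ne a$ and $\epsilon'>\epsilon$, and let $\theta=\frac{\epsilon'}2(\mathbf e_a-\mathbf e_c)$. Then $p$ minimizes $g_a(p')+\theta\cdot p'$. Since $\theta_a-\theta_c>\epsilon$, Lemma 2 gives
$$E\le\Lambda_p(\theta)=\ln\Big(1+\frac2m\Big(\cosh\frac{\epsilon'}2-1\Big)\Big).$$
Let $\epsilon'\downarrow\epsilon$.

*Comparison.* We have $E_0^*(\epsilon)=\Lambda(1/m,\epsilon)\le\varphi(\epsilon)/m$. Moreover, $\varphi(\epsilon)\le4\ln\cosh(\epsilon/2)$: both sides vanish at zero, and their derivatives satisfy $1-e^{-\epsilon}\le2\tanh(\epsilon/2)$. For $m=2$, we have $\Lambda(1/2,\epsilon)=\ln\cosh(\epsilon/2)$. ∎

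## C Optimal Voting Mechanisms: General Support Axioms (Cont'd)

### C.1 Proof of Theorem 7

All the bounds are continuous in $\epsilon$, so it is enough to bound or construct the costs of Theorem 4.

**Unlimited noise: upper bound.** Let $q$ attain the minimum that defines $\mathsf D$, and choose $a$ with $g_a(q)=0$. By nontriviality, some set $B\ne\mathcal U$ blocks $a$ and has $q(B)\le\mathsf D$.

For $\epsilon'>\epsilon$, let $p$ minimize $g_a(p)+\epsilon'p(B)$ on $\mathcal P$. By Corollary 1 if $p(B)>0$, and by (C2) if $p(B)=0$,
$$E\le g_a(p)+\Lambda(p(B),\epsilon')\le g_a(p)+\epsilon'p(B)\le\epsilon'\mathsf D .$$

**Unlimited noise: lower bound.** Take $g_a=\epsilon(\mathsf D-\mathsf D_a)_+$ and $E=\epsilon\mathsf D$. Condition (C1) holds by the definition of $\mathsf D$. If $g_a(q)<E$, then $\mathsf D_a(q)>0$, so $\operatorname{Supp}q\in\mathcal W_a$. This is (C2).

Moving mass $s$ between two coordinates changes $g_a$ by at most $\epsilon s$. For $\pi$ of full support, a minimizer of $g_a(q)+\mathrm{KL}(q\|\pi)$ therefore has full support, and satisfies $\ln(q_x/\pi_x)-\ln(q_y/\pi_y)\le\epsilon$. Lemma 1 applies.

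**No noise: upper bound.** Each cost is $0$ on a closed set $A_a$ and $\infty$ elsewhere. These sets cover $\mathcal P$. Put $\kappa=\min\{1,E/\varphi(\epsilon)\}$.

**Claim 1.** *Let $B\subseteq Z$. If $p(B)>0$ for all $p\in A_a\cap\mathcal P(Z)$, then $p(B)\ge\kappa$ for all such $p$.*

This is clear if $B=Z$ or the intersection is empty. Otherwise, let $\tau>0$ be the minimum of $p(B)$ on the intersection. Corollary 1 gives $E\le\tau\varphi(\epsilon')$ for every $\epsilon'>\epsilon$, which proves the claim.

**Claim 2.** *The support of every $p\in A_a$ contains a witness for $a$ of size at most $1/\kappa$.*

Take an inclusion-minimal $Z\subseteq\operatorname{Supp}p$ with $A_a\cap\mathcal P(Z)\ne\emptyset$. Every point of this intersection has support exactly $Z$, so $Z$ is a witness by (C2). By Claim 1, applied to singletons, such a point has all its coordinates on $Z$ at least $\kappa$. Hence $|Z|\le1/\kappa$.

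Now let $q\in A_a$. By linear programming duality, $\mathsf T_a(q)=\nu\cdot q$ for some $\nu\ge0$ with $\nu(W)\ge1$ for all $W\in\mathcal W_a$. The set $B=\{x:\nu_x\ge\kappa\}$ meets every witness of size at most $1/\kappa$. By Claim 2, it meets the support of every point of $A_a$. By Claim 1, $q(B)\ge\kappa$.

Thus $\mathsf T_a(q)\ge\kappa^2$, and so $\mathsf T\ge\kappa^2$. Since $\mathsf T<1$, we conclude that $\kappa=E/\varphi(\epsilon)\le\sqrt{\mathsf T}$.

**No noise: lower bound.** Let $c=\mathsf T/4$ and $E=\ln\cosh(\epsilon c)$. Call a witness *small* if it has at most $2/\mathsf T$ elements. Define $\mathsf T'_a$ like $\mathsf T_a$, using only small witnesses. In any feasible packing $z$, the other witnesses have total weight at most $\mathsf T/2$. Hence $\max_a\mathsf T'_a(q)\ge c$ for every $q$.

Define the pieces
$$C_a=\{q:\mathsf T'_a(q)\ge c,\ q_x\le\tfrac34\text{ for all }x\},\qquad V_x=\{q:q_x\ge\tfrac34\}.$$
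Assign $C_a$ to $a$, and assign each $V_x$ to one output for which $\{x\}$ is a witness. Let $g_a$ be $0$ on the pieces assigned to $a$, and $\infty$ elsewhere. Conditions (C1)–(C3) hold.

The function $\Psi$ of a union is the maximum of the functions of its pieces. So it suffices to verify Lemma 1 for each nonempty piece.

We use the following consequence of Jensen's inequality. Split $q$ into two parts of mass $1/2$, dividing atoms if necessary. If the mean of $\nu$ on one part differs from $\nu\cdot q$ by at least $c$, then
$$\Lambda_q(\lambda\nu)\ge\ln\cosh(\lambda c)\qquad\text{for all }\lambda\ge0.\tag{12}$$

Let $\pi$ have full support, and let $q$ minimize $\mathrm{KL}(q\|\pi)$ on a piece. We may assume $q\ne\pi$. We show that
$$\ln(q/\pi)=\lambda\nu+\text{constant},$$
where $\lambda\ge0$ and $\nu\in[0,1]^{\mathcal U}$ satisfies the hypothesis of (12). By (2), a minimum below $E$ then forces $\lambda<\epsilon$, as Lemma 1 requires.

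*The piece $V_x$.* Here $\nu=\mathbf e_x$ and $q_x=3/4$. The function $\nu$ equals $1$ on a part of mass $1/2$, and its overall mean is $3/4$. Since $c\le1/4$, the hypothesis of (12) holds.

*The piece $C_a$.* By duality, $C_a$ is a polytope defined by two kinds of constraints:

- *cover constraints* $\nu'\cdot q\ge c$, where $\nu'$ ranges over the vertices of $\{\nu'\in[0,1]^{\mathcal U}:\nu'(W)\ge1\text{ for all small }W\in\mathcal W_a\}$;
- *caps* $(\mathbf 1-\mathbf e_x)\cdot q\ge1/4$.

A packing of small witnesses with value $c$ uses mass at most $1/2$ in total, and at most $1/4$ at each coordinate. Spreading the unused mass uniformly gives a point of $C_a$ with full support. By convexity, the minimizer $q$ therefore has full support too.

The Karush–Kuhn–Tucker conditions now give the required form, with $\nu$ a convex combination of the vectors of the tight constraints. In particular, $\nu\cdot q\ge c$. It remains to show that $\nu$ vanishes on a set of mass at least $1/2$.

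If some cover constraint is tight, then $\mathsf T'_a(q)=c$. Fix an optimal packing, and let $X$ be the set of coordinates that it does not exhaust. Then $q(X)\ge1/2$. By complementary slackness, every tight cover vector vanishes on $X$. This settles the case in which no cap is tight.

Otherwise exactly one cap is tight, say with $q_x=3/4$. Its vector vanishes at $x$. Every tight cover vector also vanishes at $x$, because $x\in X$. So $\nu_x=0$, which completes the proof. ∎

### C.2 Proof of Corollary 2

Here $\mathsf D_a(q)=\min_iq(\{x:x_i=a_i\})$. The issue-wise majority output has depth at least $1/2$, and under the uniform distribution every output has depth exactly $1/2$. So $\mathsf D=1/2$.

For the lower bound on $E_0^*$, let $a$ be the issue-wise majority of $q$, and let $s=\lceil\log_2L\rceil+1$. The set of values taken by $s$ independent samples from $q$ is a witness for $a$ with probability at least $1-L2^{-s}\ge1/2$. Give each witness a weight equal to its probability divided by $s$. The load on $x$ is then at most $q_x$. Thus $\mathsf T\ge1/(2s)$, and Theorem 7 applies.

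For the upper bound, let $\ell=\lfloor\log_2L\rfloor$. Choose a set $Z$ of $\ell$ votes such that every subset of $Z$ is exactly the set of its members voting $1$ on some issue. Use the sets $A_a$ and the constant $\kappa=E/\varphi(\epsilon)$ from Appendix C.1. Choose $a$ such that $A_a$ contains the uniform distribution on $Z$.

By Claim 2, $a$ has a witness $W\subseteq Z$ with $|W|\le1/\kappa$. On the issue corresponding to $W$, all members of $W$ vote $1$, so $a$ also says $1$. Every witness for $a$ inside $Z$ must therefore meet $W$. Claim 1 gives
$$\kappa\le\frac{|W|}{\ell}\le\frac1{\kappa\ell}.$$
Hence $E\le\varphi(\epsilon)/\sqrt\ell$. ∎
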